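# A Simple Proof of the $1-1/\mathrm e$ Caching Gain Guarantee for Universally Stable Cache Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the joint choice of item placements and service rates in the cache networks of Li and Ioannidis, where every response type has its own queue, with an expected cost that is non-decreasing and convex in its load. Their main theorem approximates the optimal caching gain within $1-1/\mathrm e$ through DR-submodular maximization. We give a simpler proof, by showing that the gain is a weighted coverage function in which a service rate acts as one more, fractional, cache. Given an oracle for the costs, one linear program and the AM–GM inequality then yield a deterministic, poly-time $1-1/\mathrm e$ approximation. For differentiable costs, the same formula yields the exact ratio for the original Frank-Wolfe algorithm, with its update corrected for feasibility, once the numbers of iterations and samples exceed instance-dependent thresholds. Neither proof invokes a result on submodular functions.**

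***Index Terms*—cache networks, maximum coverage, linear programming, Frank-Wolfe algorithm**

## I. Introduction

We study a network whose nodes cache items, and whose links divide their capacity among the responses that cross them. Li and Ioannidis [1] introduced this model to approximate networks of *counting queues*, in which identical responses merge. The design goal is to choose item placements, which are integral, and service rates, which are continuous, so as to maximize the reduction in queuing cost, called the *caching gain*.

The main result of [1] is a $1-1/\mathrm e$ approximation for this problem. It is announced as the existence of a poly-time algorithm, and stated formally [1, Thm. 4] as a guarantee for a Frank-Wolfe variant followed by swap rounding. Its proof has several layers. Submodularity in the placement is taken from [2]. A Hessian computation then shows that the multilinear extension is DR-submodular. Finally, three general results are invoked: convergence of the Frank-Wolfe variant [3], removal of sampling and discretization errors [4], and the swap rounding guarantee [5].

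These layers can be avoided. Each queue carries a single response type, so a placement either removes all of its traffic or none of it. The gain therefore has a product form, however non-linear the costs are. Our contributions are as follows:

- We write the multilinear extension of the gain in closed form (Lemma 2). Lossless rounding follows at once (Lemma 3).
- For non-decreasing convex costs given by an oracle, we obtain a deterministic, poly-time $1-1/\mathrm e$ approximation from one linear program (Thm. 1).
- For costs that are also differentiable, as the algorithm of [1] requires, we prove the exact guarantee of [1, Thm. 4] for that algorithm (Thm. 2), after correcting its update so that the output is feasible. As in [1, Lem. 8], the number of iterations must be large enough, and so must the number of samples. We do not bound these thresholds, so our poly-time claim rests on Thm. 1.

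Technically, Thm. 1 needs only AM–GM and concavity. In Thm. 2, a two-case inequality for a single queue replaces DR-submodularity and gives the ratio up to a vanishing error. To remove that error, [1] appeals to [4], which treats set functions without continuous variables. We remove it directly, using Sard's theorem for polynomials.

Sec. II discusses earlier work, and Sec. III states the problem. Our results are in Sec. IV, and Sec. V concludes. All proofs are in the Appendix.

## II. Related Work

Goemans and Williamson [6] compare $1-\prod_i(1-a_i)$ with $\min\{1,\sum_i a_i\}$ in their analysis of MAX-SAT. Ageev and Sviridenko [7] combine this comparison with deterministic rounding to approximate maximum coverage. Shanmugam et al. [8] and Ioannidis and Yeh [9] apply the method to caching with linear costs and fixed link weights. Thm. 1 follows this method. Our addition is the reduction that extends it to non-linear costs and variable service rates.

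Mahdian et al. [2] study networks in which response types share a queue, and point out that the method of [7] does not apply there. They use the identity $(1-x)^k=1-x$, for binary $x$, to evaluate Taylor approximations of the multilinear extension. Lemma 2 is an exact counterpart of this observation for queues with a single type. Kamran et al. [10] use a convex relaxation of products of an admitted rate and cache miss probabilities. This is close in spirit to our treatment of a rate as one more factor, although their products are linear in the rate and appear in the constraints.

The continuous greedy algorithm, and the differential inequality that we use in Appendix F, are due to Calinescu et al. [4]. Bian et al. [3] extend them to DR-submodular functions. Lemma 4(a) is the standard inequality of those analyses, which we verify by hand for our objective. Swap rounding is due to Chekuri et al. [5].

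The closest work is that of Li and Ioannidis [1], to whom the model, the ratio and the algorithm in Thm. 2 are due. It also has a journal version [11]. Our comparisons and numbering refer to [1].

## III. Problem Formulation

### A. System Model

*1) Caches:* The network is a directed graph $(V,E)$ with $n=|V|$ nodes. Node $v$ can cache $c_v\in\mathbb N$ items from a catalog $\mathcal C$. The feasible placements are
$$\mathcal D=\Big\{\boldsymbol x\in\{0,1\}^{V\times\mathcal C}:\ \textstyle\sum_{i\in\mathcal C}x_{vi}\le c_v\ \ \forall v\in V\Big\}.$$
Replacing $\{0,1\}$ by $[0,1]$ gives the polytope $\tilde{\mathcal D}$.

*2) Requests and Responses:* A request type consists of an item and a simple path that ends at a server for this item. A request travels along its path until it finds the item, and the response retraces its steps. Each edge keeps one queue for every type whose responses may cross it.

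We index the queues by $q$. There are $N$ of them, and $\mathcal J_e$ is the set of those on edge $e$. Let $q$ lie on edge $(v,u)$ and serve a type with item $i$ and arrival rate $\lambda_q\ge0$. Define $P_q$ as the set of pairs $(u',i)$ such that $u'$ is $u$ or precedes $u$ on the request path. Thus $|P_q|\le n-1$, and $P_q$ contains at most one pair per node.

*3) Queues and Costs:* Edge $e$ has capacity $\mu_e$, and every queue must receive a rate of at least $\epsilon>0$. The feasible rate assignments are
$$\mathcal D_\mu=\Big\{\boldsymbol\mu:\ \mu_q\ge\epsilon\ \ \forall q,\quad \textstyle\sum_{q\in\mathcal J_e}\mu_q\le\mu_e\ \ \forall e\in E\Big\}.$$
We call $b_e=\mu_e-\epsilon|\mathcal J_e|\ge0$ the *spare capacity* of $e$. The load of queue $q$ is
$$\rho_q(\boldsymbol x,\boldsymbol\mu)=\frac{\lambda_q}{\mu_q}\,\pi_q(\boldsymbol x),\qquad \pi_q(\boldsymbol x)=\prod_{j\in P_q}(1-x_j),\tag{1}$$
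and its expected cost is $C_q(\rho_q)$.

**Assumption 1.** *Each $C_q$ is finite, non-decreasing and convex on an interval $[0,\bar\rho)$ that contains $\lambda_q/\epsilon$.*

This covers both queue models of [1]. There, $C_q(\rho)$ is the expectation of a function $c$ of the queue size. The size has mean $\rho$, and is Poisson for $\mathtt{M/M/\infty}$ queues and geometric for $\mathtt{M/M/1c}$ queues.

**Lemma 1.** *Let $c:\mathbb N\to\mathbb R_+$ have non-negative, non-decreasing increments. In both models, the expected cost is differentiable, non-decreasing and convex on any interval $[0,\bar\rho)$ on which it is finite.*

This is essentially [1, Lem. 3]. Appendix A gives a shorter proof.

### B. Cache Gain Maximization

Problem MaxGain [1, Eq. (12)] is
$$\max_{\boldsymbol x\in\mathcal D,\ \boldsymbol\mu\in\mathcal D_\mu}\ F(\boldsymbol x,\boldsymbol\mu)=\sum_q\Big[C_q(\lambda_q/\epsilon)-C_q\big(\rho_q(\boldsymbol x,\boldsymbol\mu)\big)\Big].\tag{2}$$
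We fix an optimal solution $\boldsymbol z^*=(\boldsymbol x^*,\boldsymbol\mu^*)$, with value $F^*$. The *multilinear extension* $G(\boldsymbol y,\boldsymbol\mu)$ is the expectation of $F(\boldsymbol x,\boldsymbol\mu)$ when the $x_j$ are independent Bernoulli variables with means $y_j$. It equals $F$ on integral placements.

## IV. Main Results

Assumption 1 is in force throughout this section.

### A. Coverage Form

Define
$$h_q(\mu)=C_q(\lambda_q/\mu)-C_q(0),\qquad w_q=h_q(\epsilon),\qquad g_q(\mu)=1-h_q(\mu)/w_q,$$
with $g_q\equiv0$ if $w_q=0$. Intuitively, $w_q$ is the most that can be saved at queue $q$, and $g_q(\mu)$ is the fraction of it saved by rate $\mu$ alone.

**Lemma 2.** *On $[\epsilon,\infty)$, $h_q$ is non-negative, non-increasing and convex. Hence $g_q$ is non-decreasing and concave, takes values in $[0,1]$, and has $g_q(\epsilon)=0$. Moreover, $G=\sum_qG_q$, where*
$$G_q(\boldsymbol y,\boldsymbol\mu)=w_q-h_q(\mu_q)\,\pi_q(\boldsymbol y)=w_q\Big[1-\big(1-g_q(\mu_q)\big)\prod_{j\in P_q}(1-y_j)\Big].\tag{3}$$

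The proof is in Appendix B. In (3), the service rate behaves like one more cache on the path, which holds the item with probability $g_q(\mu_q)$.

### B. Rounding

Since $P_q$ has at most one pair per node, (3) shows that *$G$ is affine in the variables of any single node*, with non-negative coefficients. This suggests *node-by-node rounding*: visit the nodes in turn, and let node $v$ cache the $\min\{c_v,|\mathcal C|\}$ items whose current coefficients are largest.

**Lemma 3.** *Let $(\boldsymbol y,\boldsymbol\mu)\in\tilde{\mathcal D}\times\mathcal D_\mu$. Node-by-node rounding returns $\boldsymbol x\in\mathcal D$ with $F(\boldsymbol x,\boldsymbol\mu)\ge G(\boldsymbol y,\boldsymbol\mu)$. Swap rounding returns a random $\boldsymbol x\in\mathcal D$ with $\mathbb E[F(\boldsymbol x,\boldsymbol\mu)]=G(\boldsymbol y,\boldsymbol\mu)$.*

Appendix C recalls swap rounding and proves the lemma.

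### C. A Linear Programming Algorithm

Let $M=9nN$. For $q\in\mathcal J_e$, let $\hat g_q$ interpolate $g_q$ linearly between the grid points $\epsilon+kb_e/M$, $k=0,\dots,M$. If $b_e=0$, set $\hat g_q=0$. By concavity, $\hat g_q\le g_q$ on $[\epsilon,\epsilon+b_e]$, and $\hat g_q$ is a minimum of at most $M$ affine functions. Maximizing
$$L(\boldsymbol y,\boldsymbol\mu)=\sum_qw_q\min\Big\{1,\ \hat g_q(\mu_q)+\sum_{j\in P_q}y_j\Big\}\tag{4}$$
over $\tilde{\mathcal D}\times\mathcal D_\mu$ is therefore a linear program, with one auxiliary variable per queue.

> **Algorithm 1**
> 1. Find a maximizer $(\boldsymbol y,\boldsymbol\mu)$ of $L$ over $\tilde{\mathcal D}\times\mathcal D_\mu$.
> 2. Round $\boldsymbol y$ node by node to $\boldsymbol x$, and return $(\boldsymbol x,\boldsymbol\mu)$.

**Theorem 1.** *Under Assumption 1, Alg. 1 returns a feasible solution of MaxGain with*
$$F(\boldsymbol x,\boldsymbol\mu)\ge(1-1/\mathrm e)\,F(\boldsymbol x^*,\boldsymbol\mu^*).$$
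*It is deterministic, and runs in polynomial time given an oracle for the values of the $C_q$.*

The proof is in Appendix D.

### D. The Frank-Wolfe Variant

We now turn to the algorithm of [1]. It uses the derivatives of the $C_q$, so we assume that these exist. Write $\boldsymbol z=(\boldsymbol y,\boldsymbol\mu)$ and $\boldsymbol z_0=(\boldsymbol 0,\epsilon\boldsymbol 1)$. Rates on edges with $b_e=0$ must equal $\epsilon$, and we treat them as constants. The polytope
$$\mathcal P=(\tilde{\mathcal D}\times\mathcal D_\mu)-\boldsymbol z_0$$
contains $\boldsymbol 0$ and consists of non-negative vectors. For $k=0,\dots,K-1$, the algorithm sets
$$\boldsymbol d_k\in\arg\max_{\boldsymbol d\in\mathcal P}\big\langle\widehat{\nabla G}(\boldsymbol z_k),\boldsymbol d\big\rangle,\qquad \boldsymbol z_{k+1}=\boldsymbol z_k+\boldsymbol d_k/K.\tag{5}$$
It then applies swap rounding to $\boldsymbol y_K$, obtaining $\boldsymbol x_K$.

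The estimate $\widehat{\nabla G}(\boldsymbol z_k)$ is an average over $T$ independent Bernoulli placements $\boldsymbol x$ with mean $\boldsymbol y_k$. For coordinate $y_j$, it averages the change in $F(\boldsymbol x,\boldsymbol\mu_k)$ as $x_j$ goes from $0$ to $1$. For coordinate $\mu_q$, it averages $\partial F/\partial\mu_q$.

The update printed in [1, Eq. (15)] uses $\boldsymbol z_0+\boldsymbol d_k$ in place of $\boldsymbol d_k$. This counts the minimum rate twice, and can exceed link capacities. Update (5) solves the same linear program and keeps every iterate feasible.

Let $\Psi(\boldsymbol z)=\max_{\boldsymbol d\in\mathcal P}\langle\nabla G(\boldsymbol z),\boldsymbol d\rangle$ be the best rate of progress at $\boldsymbol z$.

**Lemma 4.** *Let the $C_q$ be differentiable.*

*(a) $\Psi(\boldsymbol z)\ge F^*-G(\boldsymbol z)$ for all $\boldsymbol z\in\tilde{\mathcal D}\times\mathcal D_\mu$.*

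*(b) If $\Psi(\boldsymbol z_0)=F^*$, then $G$ equals the polynomial $\sum_qw_q(1-\pi_q(\boldsymbol y))$.*

The proof is in Appendix E. Part (a) gives the ratio in the limit, and part (b) serves only to make it exact.

**Theorem 2** (cf. [1, Thm. 4])**.** *Fix an instance that satisfies Assumption 1 and has differentiable costs. There are constants $K_0,T_0$, depending on the instance, such that the following holds for all $\beta\in(0,1)$, $K\ge K_0$ and $T\ge T_0\ln(2K/\beta)$. With probability at least $1-\beta$ over the samples, the output of (5) satisfies*
$$\mathbb E[F(\boldsymbol x_K,\boldsymbol\mu_K)]\ge(1-1/\mathrm e)\,F(\boldsymbol x^*,\boldsymbol\mu^*),$$
*where the expectation is over swap rounding.*

The proof is in Appendix F.

### E. Time Complexity

Alg. 1 makes $O(nN^2)$ oracle calls, whose answers we take to be rational numbers, as usual. It solves one linear program with $O(n|\mathcal C|+N)$ variables and $O(n|\mathcal C|+nN^2)$ constraints. It then computes $n|\mathcal C|$ coefficients from (3).

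We claim no polynomial bound on $K_0$ or $T_0$ in Thm. 2. The count $K=O(|V||\mathcal C|)$ quoted in [1, Sec. IV-F] does not suffice in general. Take one item and no cache space, and join $m$ query nodes to $m$ servers through a common edge, with one request type per pair. Let $\lambda_q=\epsilon=1$ and $C_q(\rho)=\rho$. Give the common edge spare capacity $m^2$, and all other edges none. Splitting this capacity equally shows that $F^*\ge m^2/2$. If each $\boldsymbol d_k$ is a vertex of $\mathcal P$, which a small generic perturbation of the arrival rates forces, then each iteration raises one rate and gains at most $1$. Hence $\Omega(m^2)$ iterations are needed, while $|V||\mathcal C|=2m+2$.

## V. Conclusion

When each response type has its own queue, joint caching and service rate assignment is a coverage problem, and the classic coverage argument gives the ratio $1-1/\mathrm e$. Two questions remain. One is whether (5) attains the exact ratio with polynomially many iterations and samples. The other is whether an equally simple argument exists when types share a queue, as in [2], so that loads take more than two values.

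## Appendix

### A. Proof of Lemma 1

Let $\Delta c(k)=c(k+1)-c(k)$, and let $X$ be Poisson with mean $\rho$. Differentiating $\phi(\rho)=\mathbb E[c(X)]=\mathrm e^{-\rho}\sum_kc(k)\rho^k/k!$ term by term gives
$$\phi'(\rho)=\mathbb E[\Delta c(X)]\ge0,\qquad\phi''(\rho)=\mathbb E[\Delta^2c(X)]\ge0.$$

The geometric law is a classic mixture of Poisson laws:
$$\frac{\rho^k}{(1+\rho)^{k+1}}=\int_0^\infty\mathrm e^{-s}\,\mathrm e^{-s\rho}\frac{(s\rho)^k}{k!}\,ds.$$
Its expected cost is thus $\int_0^\infty\mathrm e^{-s}\phi(s\rho)\,ds$. If this is finite for some $\rho>0$, the series for $\phi$ converges everywhere, and the integral inherits monotonicity and convexity from $\phi$. It is differentiable because it is $(1+\rho)^{-1}$ times a power series in $\rho/(1+\rho)$. ∎

### B. Proof of Lemma 2

The map $\mu\mapsto\lambda_q/\mu$ is non-negative, non-increasing and convex, while $C_q$ is non-decreasing and convex. This gives the properties of $h_q$, and hence those of $g_q$.

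For binary $\boldsymbol x$ we have $\pi_q(\boldsymbol x)\in\{0,1\}$, so
$$C_q\big(\rho_q(\boldsymbol x,\boldsymbol\mu)\big)=C_q(0)+h_q(\mu_q)\,\pi_q(\boldsymbol x).$$
Substitute this in (2) and take expectations. Independence gives $\mathbb E[\pi_q(\boldsymbol x)]=\pi_q(\boldsymbol y)$, and (3) follows. ∎

### C. Proof of Lemma 3

A step of node-by-node rounding maximizes $G$ over the feasible fractional contents of one node, since $G$ is affine in them with non-negative coefficients. So $G$ never decreases.

Swap rounding keeps $\boldsymbol y$ as a convex combination of placements with full caches, padded if necessary with items that nobody requests. A step takes two of them, $\boldsymbol B$ and $\boldsymbol B'$, with weights $\theta$ and $\theta'$. It picks a node $v$, an item $i$ cached at $v$ in $\boldsymbol B$ but not in $\boldsymbol B'$, and an item $i'$ for which the reverse holds. With probability $\theta/(\theta+\theta')$ it replaces $i'$ by $i$ in $\boldsymbol B'$. Otherwise it replaces $i$ by $i'$ in $\boldsymbol B$.

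The vector $\boldsymbol y$ thus moves by $\theta'(\boldsymbol e_{vi}-\boldsymbol e_{vi'})$ or by $-\theta(\boldsymbol e_{vi}-\boldsymbol e_{vi'})$, respectively. This move has mean zero and involves a single node, so it preserves $\mathbb E[G]$. After a bounded number of steps, all the placements coincide.

Both procedures end in $\mathcal D$, where $G=F$. ∎

### D. Proof of Theorem 1

Let $\delta=N/M=1/(9n)$ and $\alpha=1-(1-1/n)^n$.

**Step 1: $\max L\ge(1-\delta)F^*$.** Round each $\epsilon+(1-\delta)(\mu_q^*-\epsilon)$ up to the nearest grid point $\mu_q'$. On edge $e$, these rates use spare capacity at most $(1-\delta)b_e+Nb_e/M=b_e$, so $\boldsymbol\mu'\in\mathcal D_\mu$. As $g_q$ is non-decreasing and concave with $g_q(\epsilon)=0$,
$$\hat g_q(\mu_q')=g_q(\mu_q')\ge(1-\delta)g_q(\mu_q^*).$$
As $\boldsymbol x^*$ is binary, (3) gives $F^*=\sum_qw_q\min\{1,g_q(\mu_q^*)+\sum_{j\in P_q}x_j^*\}$. Hence $L(\boldsymbol x^*,\boldsymbol\mu')\ge(1-\delta)F^*$.

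**Step 2: $G\ge\alpha L$.** We use the inequality of [6]: for $a_1,\dots,a_n\in[0,1]$ with sum $s$,
$$1-\prod_i(1-a_i)\ \ge\ 1-(1-s/n)^n\ \ge\ \alpha\min\{1,s\}.$$
The first inequality is AM–GM. The second holds because the middle term is concave and non-decreasing on $[0,n]$, equals $0$ at $s=0$, and equals $\alpha$ at $s=1$. Apply this in (3) to the numbers $g_q(\mu_q)$ and $y_j$, $j\in P_q$, padded with zeros, and use $g_q\ge\hat g_q$.

By these two steps and Lemma 3, the output has gain at least $\alpha(1-\delta)F^*\ge(\alpha-\delta)F^*$. Finally, $\alpha-\delta\ge1-1/\mathrm e$, because
$$\Big(1-\frac1n\Big)^n\le\mathrm e^{-1-\frac1{2n}}\le\frac1{\mathrm e}\Big(1-\frac1{2n+1}\Big)\le\frac1{\mathrm e}-\frac1{9n}.$$
The running time is accounted for in Sec. IV-E. ∎

### E. Proof of Lemma 4

(a) Let $\boldsymbol d^*=\boldsymbol z^*-\boldsymbol z_0\in\mathcal P$. It suffices to show, for each queue $q$, that
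$$\langle\nabla G_q(\boldsymbol z),\boldsymbol d^*\rangle\ \ge\ h_q(\mu_q)\pi_q(\boldsymbol y)-h_q(\mu_q^*)\pi_q(\boldsymbol x^*),\tag{6}$$
since the right side is $G_q(\boldsymbol z^*)-G_q(\boldsymbol z)$. Every term of the inner product is non-negative, and one term is enough.

- If $\pi_q(\boldsymbol x^*)=0$, then $x_j^*=1$ for some $j\in P_q$. The term of $y_j$ is
$$h_q(\mu_q)\prod_{j'\in P_q\setminus\{j\}}(1-y_{j'})\ge h_q(\mu_q)\pi_q(\boldsymbol y).$$
- If $\pi_q(\boldsymbol x^*)=1$, then, by $\mu_q\ge\epsilon$ and the convexity of $h_q$, the term of $\mu_q$ is
$$-h_q'(\mu_q)(\mu_q^*-\epsilon)\,\pi_q(\boldsymbol y)\ge\big(h_q(\mu_q)-h_q(\mu_q^*)\big)\pi_q(\boldsymbol y)\ge h_q(\mu_q)\pi_q(\boldsymbol y)-h_q(\mu_q^*).$$

(b) Suppose that $\Psi(\boldsymbol z_0)=F^*$. As $G(\boldsymbol z_0)=0$, the direction $\boldsymbol d^*$ attains $\Psi(\boldsymbol z_0)$, and (6) is an equality at $\boldsymbol z_0$ for every $q$. Let $a_q=-h_q'(\epsilon)\ge0$.

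We claim that the term of $\mu_q$, namely $a_q(\mu_q^*-\epsilon)$, is zero. In the first case above this term was discarded, so equality forces it to vanish. In the second case, equality and the convexity of $C_q$ give
$$a_q(\mu_q^*-\epsilon)=h_q(\epsilon)-h_q(\mu_q^*)\le C_q'\Big(\frac{\lambda_q}\epsilon\Big)\Big(\frac{\lambda_q}\epsilon-\frac{\lambda_q}{\mu_q^*}\Big)=\frac\epsilon{\mu_q^*}\,a_q(\mu_q^*-\epsilon),$$
so it vanishes again.

Thus the rates contribute nothing to $\langle\nabla G(\boldsymbol z_0),\boldsymbol d^*\rangle$. Giving all the spare capacity of edge $e$ to a queue $q\in\mathcal J_e$ would contribute $a_qb_e$. Since $\boldsymbol d^*$ is a maximizer, $a_q=0$ whenever $b_e>0$. The convex, non-increasing function $h_q$ is then constant. So $h_q(\mu_q)=w_q$ for all $q$, and (3) is the stated polynomial. ∎

### F. Proof of Theorem 2

We use the following case of the semi-algebraic Sard theorem [12, Thm. 9.6.2 and Prop. 2.8.2].

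**Fact.** *Let $f:\mathbb R^m\to\mathbb R^2$ be a polynomial map. The values of $f$ at points where its derivative has rank less than $2$ all lie in the zero set of one non-zero polynomial in two variables.*

As $G\ge0$, we may assume that $F^*>0$. We claim that, for some $K_0$, every run of (5) with $K\ge K_0$, in which all estimated partial derivatives have error at most $1/K_0$, satisfies
$$G(\boldsymbol z_K)\ge(1-1/\mathrm e)F^*.\tag{7}$$

This claim implies the theorem. Given the past, each estimate averages $T$ independent, unbiased samples from $[0,A]$, where $A=\sum_q(w_q+|h_q'(\epsilon)|)$. By Hoeffding's inequality [13], its error exceeds $1/K_0$ with probability at most $2\exp(-2T/(AK_0)^2)$. A union bound over the at most $K(n|\mathcal C|+N)$ estimates gives $T_0$, and Lemma 3 turns (7) into the stated guarantee.

Suppose that the claim is false. Then there is a sequence of runs that violate (7), with $K\to\infty$ and errors tending to $0$.

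**Step 1: the limit path.** Interpolate each run linearly, placing $\boldsymbol z_k$ at time $k/K$. All velocities lie in the compact convex set $\mathcal P$. By Arzelà–Ascoli, a subsequence converges uniformly to a Lipschitz path $\boldsymbol z(t)$, $t\in[0,1]$, with $\dot{\boldsymbol z}(t)\in\mathcal P$ almost everywhere.

Differentiable convex functions have continuous derivatives, so $\nabla G$ is uniformly continuous on the feasible set. By (5), $G$ therefore grows along the interpolated runs at rate $\Psi-o(1)$, uniformly in time. In the limit,
$$G(\boldsymbol z(t))=\int_0^t\Psi(\boldsymbol z(s))\,ds.\tag{8}$$
By (8) and Lemma 4(a), $\mathrm e^t\big(F^*-G(\boldsymbol z(t))\big)$ is non-increasing. It equals $F^*$ at $t=0$. It is at least $F^*$ at $t=1$, because the runs violate (7). Hence it is constant:
$$G(\boldsymbol z(t))=(1-\mathrm e^{-t})F^*\qquad\text{for all }t\in[0,1].\tag{9}$$

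**Step 2: (9) is impossible.** Comparing the derivatives of (8) and (9) at $t=0$ gives $\Psi(\boldsymbol z_0)=F^*$. So $G$ is a polynomial, by Lemma 4(b).

Let $S(t)$ be the set of vertices of $\mathcal P$ that attain $\Psi(\boldsymbol z(t))$, and choose $t_0\in(0,1)$ that minimizes $|S(t_0)|$. By continuity, $S(t)\subseteq S(t_0)$ on an open interval $I\subseteq(0,1)$ around $t_0$. By minimality, $S(t)=S(t_0)$ on $I$. Fix $\boldsymbol d\in S(t_0)$, and let $U$ be the linear span of $S(t_0)-\boldsymbol d$. Then $\nabla G(\boldsymbol z(t))$ is orthogonal to $U$ for all $t\in I$.

By (8), $\dot{\boldsymbol z}(t)$ attains $\Psi(\boldsymbol z(t))$ almost everywhere, so it lies in $\boldsymbol d+U$ for almost all $t\in I$. Integrating,
$$\boldsymbol z(t)=\boldsymbol z(t_0)+(t-t_0)\boldsymbol d+\boldsymbol u(t),\qquad\boldsymbol u(t)\in U,\quad t\in I.$$
Consider the polynomial map
$$f:\mathbb R\times U\to\mathbb R^2,\qquad f(t,\boldsymbol u)=\big(t,\ G(\boldsymbol z(t_0)+(t-t_0)\boldsymbol d+\boldsymbol u)\big).$$
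At each point $(t,\boldsymbol u(t))$ with $t\in I$, its derivative vanishes on $U$, and so has rank $1$. By the Fact and (9), some non-zero polynomial vanishes at $\big(t,(1-\mathrm e^{-t})F^*\big)$ for all $t\in I$. Since $F^*>0$, this contradicts the linear independence of the functions $t^a\mathrm e^{-bt}$, $a,b\in\mathbb N$, on $I$. ∎
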